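# A Sharp Computational Threshold in Joint Latent Space Models for Networks with High-dimensional Node Variables

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In a joint latent space model, one set of latent positions generates both a network and many node variables. We ask when the two sources can be combined in polynomial time if the network has bounded average degree and the informative variables are few, weak and unidentified. For Gaussian positions of any fixed dimension and covariance, the answer changes abruptly at an explicit average degree $d_*$, the Kesten–Stigum threshold. Suppose that the nonzero loadings have a size between $n^{-1/2}$ and $n^{-1/4}$ and that their total strength diverges. Exhaustive search then recovers the positions at every degree. Above $d_*$, a polynomial-time estimator is also consistent. Below $d_*$, no polynomial-time estimator improves on the estimate zero, unless the bipartite planted clique conjecture is false. The lower bound rests on an unconditional theorem: below $d_*$, a network that depends on the hidden factors of a data matrix can be simulated, up to contiguity, without knowing those factors.

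*Some key words:* Average-case reduction; Kesten–Stigum threshold; Latent space model; Planted clique; Sparse principal component analysis.

## 1. INTRODUCTION

Latent space models explain the links of a network through unobserved node positions (Hoff et al., 2002; Ma et al., 2020). Zhang et al. (2022) let the same positions serve as the factors of a high-dimensional matrix of node variables, and asked how the two sources of information balance. They proved that, with sufficiently many variables and loadings that are strong on average, one joint gradient step improves a network-only estimate. Their calculations and experiments also indicate that the variables matter most when the network is sparse.

Combining the sources is hardest when neither is sufficient. A network of bounded average degree cannot locate its nodes consistently. Most of the recorded variables may also be irrelevant, so that the useful ones must first be found (Crenshaw et al., 2026). Without a network, finding them is sparse principal component analysis, which has a well-known gap. With $n$ observations and enough informative variables, exhaustive search can use loadings down to about $n^{-1/2}$, while known efficient methods need about $n^{-1/4}$ (Johnstone & Lu, 2009; Jin et al., 2017). Reductions from planted clique indicate that this gap is intrinsic (Berthet & Rigollet, 2013; Gao et al., 2017; Brennan et al., 2018).

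This paper determines which networks close the gap. Let $d$ be the average degree and $\lambda_1$ the largest variance of the Gaussian latent positions, and put
$$
d_*=\left\{\frac{1+(1+4\lambda_1^2)^{1/2}}{2\lambda_1}\right\}^2 .
$$
For sparse loadings of size $n^{-\tau}$ whose total strength grows polynomially, consistent estimation of the positions behaves as follows.

| | $d<d_*$ | $d>d_*$ |
|---|---|---|
| $\tau<1/4$ | polynomial time | polynomial time |
| $1/4<\tau<1/2$ | **possible, but no polynomial-time estimator beats zero** | **polynomial time** |
| $\tau\ge 1/2$ | impossible | impossible |

The middle row is our main result. Only its hardness assertion depends on a conjecture. In that row, the best relative error attainable in polynomial time drops from one to zero as $d$ crosses $d_*$.

Several lines of work are related. Li et al. (2024) and Chen et al. (2026) obtain estimation rates for combining networks with factor models or embeddings. For contextual block models with dense loadings, the weak recovery threshold is known and is attained efficiently (Deshpande et al., 2018; Lu & Sen, 2023; Gong et al., 2026). For a network alone, the role of the Kesten–Stigum threshold was predicted by Decelle et al. (2011) and established for two communities by Massoulié (2014) and Mossel et al. (2015, 2018). Eldan et al. (2022) study continuous positions. Evidence for computational hardness below this threshold comes mainly from low-degree polynomials (Hopkins & Steurer, 2017; Sohn & Wein, 2025; Ding et al., 2025). We know of no earlier reduction from a planted clique problem that gives a sharp transition there.

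The contributions are of two kinds. On the algorithmic side, we show that a network above $d_*$ can act as a response for screening the variables. One latent coordinate above its threshold then suffices to recover all coordinates.

On the theoretical side, we show that a network below $d_*$ cannot close any polynomial part of the gap. This does not follow from the failure of network-only estimation. The positions of adjacent nodes remain correlated, and in contextual block models a subcritical network does lower the recovery threshold. A reduction must therefore generate links that depend on factors it cannot see. We achieve this by generating the graph first and then mixing the rows of the data matrix so that the hidden factors fit the graph.

## 2. PROPOSED METHOD

### 2.1. *Joint Latent Space Model with Sparse Loadings*

Let $X_1,\dots,X_n$ be independent $N(0,I_k)$ vectors. The latent positions are $Z_i=\mathrm{diag}(\lambda_1,\dots,\lambda_k)^{1/2}X_i$, where $\lambda_1\ge\dots\ge\lambda_k>0$. They form the rows of $X,Z\in\mathbb R^{n\times k}$. As in Zhang et al. (2022), we observe a symmetric adjacency matrix $A$ with conditionally independent edges and a matrix $Y\in\mathbb R^{n\times q}$, where
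$$
\operatorname{logit}\mathbb P(A_{ij}=1\mid Z)=\alpha_i+\alpha_j+Z_i^TZ_j\quad(i<j),\qquad Y=ZB+E. \tag{1}
$$
The entries of $E$ are standard normal, independent of each other and of $(A,Z)$.

We choose the degree parameters so that every position has the same limiting expected degree $d>0$. Define $\rho_r\in(0,1)$ by $\lambda_r=\rho_r/(1-\rho_r^2)$, and set
$$
\alpha_i=\tfrac12\log(d/n)-\tfrac14\sum_r\log(1-\rho_r^2)-\tfrac12\sum_r\rho_rZ_{ir}^2 .
$$
The odds of a link are then $(d/n)K(X_i,X_j)$, where $K$ is the Mehler kernel
$$
K(x,y)=\prod_{r=1}^kK_r(x_r,y_r),\qquad K_r(a,b)=\frac1{(1-\rho_r^2)^{1/2}}\exp\left\{\frac{2\rho_rab-\rho_r^2(a^2+b^2)}{2(1-\rho_r^2)}\right\}.
$$
Thus $\rho_r$ is the limiting correlation of the $r$th coordinate across an edge, and $d_*=\rho_1^{-2}$.

Let $\mathcal S$ be the unknown set of nonzero columns of $B\in\mathbb R^{k\times q}$. An estimate $\widehat G$ of $ZZ^T$ is judged by the criterion of Zhang et al. (2022),
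$$
\Delta(\widehat G)=\|\widehat G-ZZ^T\|_F^2\big/\|ZZ^T\|_F^2 ,
$$
for which $\Delta(0)=1$. An unsubscripted matrix norm is the operator norm. Running times refer to the usual real-number model, in which Gaussian sampling and matrix decompositions take polynomial time.

### 2.2. *Estimation*

Put $\xi_{ij}=(n/d)A_{ij}-1$. For a self-avoiding path $\gamma$ in the complete graph, let $\xi_\gamma$ be the product of $\xi_{ij}$ over its edges. Let $S_{uv}$ be the sum of $\xi_\gamma$ over all such paths of length $\ell$ from $u$ to $v$.

We approximate $S$ by colour coding (Alon et al., 1995). Colour the nodes independently and uniformly with $\ell+1$ colours. Sum only over paths with distinct colours, and divide by the probability $(\ell+1)!/(\ell+1)^{\ell+1}$ that a given path qualifies. Dynamic programming computes this unbiased symmetric estimate in $O(2^\ell n^3)$ operations.

**Algorithm 1.** Network-guided screening and estimation.

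*Input:* $A$, $Y$, $k$, $d$, a path length $\ell$ and a number of colourings.

1. Average the colour-coded estimates to obtain $\widehat S$. Compute an orthonormal eigenbasis $v_1,\dots,v_n$ of $\widehat S$.
2. Select $\widehat{\mathcal S}=\{j:\max_l|v_l^TY_{\cdot j}|>2\log^{1/2}(nq)\}$.
3. Let $\widehat X$ be $n^{1/2}$ times the matrix of the top $k$ left singular vectors of $Y_{\cdot\widehat{\mathcal S}}$.
4. Set $\widehat\Gamma=\widehat X^TA\widehat X/(nd)$ and $\widehat G=\widehat X\widehat\Gamma(I-\widehat\Gamma^2)^{-1}\widehat X^T$.

*Output:* $\widehat{\mathcal S}$ and $\widehat G$, with $\widehat G=0$ if a step is undefined.

Step 1 follows Hopkins & Steurer (2017), although its analysis here must allow for an unbounded kernel of infinite rank. Steps 2 and 3 resemble the semi-supervised method of Azar & Nadler (2024), with the network in place of labels. Step 4 is needed because $Y$ determines $Z$ only up to an invertible linear map.

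## 3. THEORETICAL RESULTS

We first give the guarantee above $d_*$, and then the simulation theorem and lower bound below $d_*$.

*Assumption* 1. The quantities $k,d,\lambda_1,\dots,\lambda_k$ are fixed and known. Also $q=\lfloor n^\mu\rfloor$, $s=\lfloor n^\nu\rfloor$ and $\beta=n^{-\tau}$, for fixed $\tau>0$ and $0<\nu<\mu/2$.

*Assumption* 2. The matrix $B$ belongs to the class $\mathcal B$ defined by two conditions: $|\mathcal S|\le s$, and for every unit vector $u\in\mathbb R^k$ at least $2s/3$ columns satisfy $|u^TB_{\cdot j}|\ge\beta$.

Assumption 2 says that the informative variables load in general directions. It holds with probability tending to one if $s$ columns have independent entries uniform on $[-6k^{1/2}\beta,6k^{1/2}\beta]$ and the others vanish; see Section A of the Supplementary Material. The total strength $s\beta^2$ diverges exactly when $\nu>2\tau$.

**THEOREM 1.** *Let Assumptions 1 and 2 hold, with $d>d_*$ and $\tau<1/2$. Run Algorithm 1 with $\ell=\lceil\log n/\log(d/d_*)\rceil$ and $n^{C}$ colourings, for a sufficiently large integer constant $C$. It takes polynomial time, and the following hold uniformly over $B\in\mathcal B$.*

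*(i) With probability tending to one, $\widehat{\mathcal S}\subseteq\mathcal S$ and $|\widehat{\mathcal S}|\ge2s/3$.*

*(ii) If $\nu>2\tau$, then*
$$
\Delta(\widehat G)=O_p\left\{\left(\frac1{s\beta^2}+\frac1{n\beta^2}\right)\log^2n\right\}=o_p(1).
$$

The proof is in Section B. Only $\rho_1$ enters the condition on $d$, so the other coordinates may be far below their own thresholds $\rho_r^{-2}$.

The next theorem concerns the network alone and uses no hardness assumption.

**THEOREM 2.** *Fix $k,\lambda_1,\dots,\lambda_k$, $d<d_*$ and $\epsilon>0$. There is a randomized procedure, running in time polynomial in $n$ and using no data, that outputs a graph $\widetilde A$ and positive semidefinite $n\times n$ matrices $\Sigma_1,\dots,\Sigma_k$ with the following properties.*

*(i) Always $\|\Sigma_r\|\le n^\epsilon$, and $\Sigma_r=\Sigma_{r'}$ whenever $\lambda_r=\lambda_{r'}$.*

*(ii) Given the output, let $\widetilde X$ have independent columns with laws $N(0,\Sigma_r)$. For every $\eta>0$ there is $\eta'>0$ such that, for all large $n$ and every measurable $f$ with values in $[0,1]$,*
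$$
\mathbb Ef(A,X)\ge\eta\quad\Longrightarrow\quad\mathbb Ef(\widetilde A,\widetilde X)\ge\eta' .
$$

The proof is in Section C. Each column of $\widetilde X$ is a linear image of white noise. The linear map can be applied to a data matrix even though its factors are hidden, which gives the following consequence for arbitrary loadings.

**COROLLARY 1.** *Suppose that $\lambda_1=\dots=\lambda_k$, $d<d_*$ and $\epsilon,\eta>0$. For every procedure based on $(A,Y)$ there is a procedure based on $Y$ alone, with polynomial overhead, that has the following property for large $n$. If the first returns an answer in a given set with probability at least $\eta$ when the loadings are $B$, the second does so with probability at least $\eta'$ when they are $n^\epsilon B$.*

To obtain a lower bound we use the bipartite planted clique conjecture (Brennan & Bresler, 2020). We need only the weak form that rules out tests with vanishing error.

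*Assumption* 3. Let $N$ and $q$ be polynomially related, and let $\kappa\le N^{1/2-c}$ and $s\le q^{1/2-c}$ for some fixed $c>0$. Consider testing an $N\times q$ matrix of independent fair bits against the same matrix with a uniformly placed $\kappa\times s$ submatrix set to one. For every randomized polynomial-time test, the sum of the two error probabilities has a positive limit inferior.

**THEOREM 3.** *Let Assumptions 1 and 3 hold, with $d<d_*$ and $1/4<\tau<1/2$. Let $\widehat G$ and $\widehat{\mathcal S}$ be any randomized polynomial-time functions of $(A,Y)$, with $|\widehat{\mathcal S}|\le s$. Then, for every $\eta>0$,*
$$
\inf_{B\in\mathcal B}\mathbb P_B\{\Delta(\widehat G)\le1-\eta\}\to0,\qquad \inf_{B\in\mathcal B}\mathbb P_B\big(|\widehat{\mathcal S}\cap\mathcal S|\ge\eta s\big)\to0 .
$$

Corollary 1 and Theorem 3 are proved in Section D. The remaining entries of the table follow from standard arguments, given in Section E. In particular, part (ii) below shows that the obstruction to estimating the positions is purely computational.

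**PROPOSITION 1.** *Let Assumptions 1 and 2 hold, with $\nu>2\tau$ and any $d>0$. Call $\widehat G$ consistent if $\Delta(\widehat G)=o_p(1)$ uniformly over $\mathcal B$.*

*(i) If $\tau<1/4$, a consistent polynomial-time estimator exists.*

*(ii) If $\tau<1/2$, a consistent estimator exists.*

*(iii) If $\tau\ge1/2$, no consistent estimator exists.*

*Remark* 1. On the orthogonal complement of $1_n$, a successful run of the procedure in Theorem 2 inverts the Bethe Hessian of the generated multigraph (Saade et al., 2014), up to a scalar. The signs of the eigenvalues of this matrix are tied to the non-backtracking spectrum (Bordenave et al., 2018) and have been studied by Fan & Montanari (2017) and Dong & McKenzie (2026), among others. The reduction also needs a bound on the inverse and a comparison of entire joint laws. We obtain both by adding one edge at a time. Tracking traces of powers of a changing covariance matrix is an idea from stochastic localization (Eldan, 2013; Lee & Vempala, 2017). Here $y=n^{-1}\operatorname{tr}\Sigma_r^2$ approximately solves $y'=\rho_r^2y^2$, $y(0)=1$, as a function of the average degree. The first blow-up occurs at $d_*$.

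## 4. DISCUSSION

The benefit of joint modelling runs in both directions. In the middle regime the variables supply the precision, while the network makes it computationally feasible to find them. It can do so above $d_*$ and, under Assumption 3, cannot do so below $d_*$. The lower bound covers every polynomial-time fitting method, whatever its penalty, initialization or weighting of the two likelihoods.

The results are asymptotic, and we report no numerical experiments. The exponent in the running time of Algorithm 1 grows as $d$ decreases to $d_*$, and the boundaries $d=d_*$ and $\tau=1/4$ are not settled in general. We have assumed Gaussian node variables and equal expected degrees. The reduction also relies on Gaussian positions, and an analogue for discrete communities remains open.

## SUPPLEMENTARY MATERIAL

Throughout, $C$ and $c$ are positive constants that do not depend on $n$ or $B$. With high probability means with probability tending to one.

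### A. *Preliminaries*

Let $\phi$ be the standard Gaussian measure on $\mathbb R^k$. The measure $K(x,y)\phi(dx)\phi(dy)$ is the law of two standard normal vectors with cross-covariance $\mathrm{diag}(\rho_r)$. In particular, $\int K(x,y)\phi(dy)=1$. By Mehler's Hermite expansion, $K-1$ is a positive semidefinite kernel. Its operator on $L^2(\phi)$ has norm $\rho_1$, attained at the eigenfunction $x\mapsto x_1$.

Since $2ab\le a^2+b^2$,
$$
K(x,y)\le C\psi(x)\psi(y),\qquad\psi(x)=\exp\left\{\frac{\rho_1\|x\|^2}{2(1+\rho_1)}\right\}, \tag{S1}
$$
and $\psi\in L^{2+c}(\phi)$. Put $\delta=(1-\rho_1)/2$ and $\mathcal X=\{x:\psi(x)^2\le n^{1-\delta}\}$. Because $(1-\delta)(1+\rho_1)/(2\rho_1)>1$, the chi-squared tail bound gives $\phi(\mathcal X^c)=O(n^{-1-c})$.

For any fixed polynomial $g$,
$$
\operatorname{var}\sum_{i<j}A_{ij}g(X_i,X_j)=O(n). \tag{S2}
$$
Indeed, terms with disjoint indices are independent. The bound $\mathbb P(A_{ij}=1\mid X)\le dK(X_i,X_j)/n$ shows that each term has second moment $O(n^{-1})$, and that two terms sharing one node have covariance $O(n^{-2})$.

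Given $X_i$, the degree of node $i$ is binomial with mean at most $d$. Hence the maximum degree, and therefore $\|A\|$, is at most $\log n$ with high probability.

If a symmetric matrix $G$ has orthonormal eigenbasis $(v_l)$, the Cauchy–Schwarz inequality gives, for any matrix $F$ with $n$ rows,
$$
\langle G,FF^T\rangle\le\|G\|_F\Big(\sum_l\|F^Tv_l\|^4\Big)^{1/2}\le\|G\|_F\|F\|_F\max_l\|F^Tv_l\|. \tag{S3}
$$

Finally, let $U$ be uniform on $[-1,1]^k$. Every unit vector $u$ has a coordinate of size at least $k^{-1/2}$, so $\mathbb P\{|u^TU|<1/(6k^{1/2})\}\le1/6$. Slabs form a Vapnik–Chervonenkis class. Therefore a matrix whose nonzero columns are $s$ independent copies of $6k^{1/2}\beta U$ lies in $\mathcal B$ with high probability. Multiplying its rows by numbers at least one preserves membership of $\mathcal B$.

### B. *Proof of Theorem 1*

**LEMMA 1.** *Under the conditions of Theorem 1, $\max_l\|Z^Tv_l\|\ge n^{1/2}/\log^5n$ with high probability.*

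*Proof.* Write $\rho=\rho_1$, $\Omega=(n\rho)^\ell$ and $z=X_{\cdot1}$. Condition on the event that all $X_i$ lie in $\mathcal X$. This event has high probability, and the positions remain independent, with law $\phi(\cdot\mid\mathcal X)$.

*Kernel bounds.* On $\mathcal X^2$ put $W=K/(1+dK/n)$, $T_1=W-1$ and $T_2=W+d/n$. Then
$$
\mathbb E(\xi_{ij}\mid X)=T_1(X_i,X_j),\qquad0\le\mathbb E(\xi_{ij}^2\mid X)\le(n/d)T_2(X_i,X_j).
$$
On $\mathcal X^2$ we have $0\le K-W\le Cn^{-\delta}K$. Together with Hölder's inequality off $\mathcal X^2$, this shows that $T_1$, extended by zero, is within $O(n^{-c})$ of $K-1$ in Hilbert–Schmidt norm. Its operator norm is thus $\rho+O(n^{-c})$. The row integrals and operator norm of $T_2$ are at most $1+O(n^{-1})$. Since $\ell=O(\log n)$,
$$
\mathbb E(z^TSz)=\{1+o(1)\}n\Omega .
$$
For $1\le l\le2\ell$, the iterated kernels satisfy
$$
|T_1^l(x,y)|\le C\rho^l\psi(x)\psi(y),\qquad T_2^l(x,y)\le C\psi(x)\psi(y). \tag{S4}
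$$
For $l=1$ this follows from (S1). For $l\ge2$, apply the Cauchy–Schwarz inequality to the first and last factors.

*Pairs of paths.* Let $\gamma,\gamma'$ be self-avoiding paths of length $\ell$ that share a vertex and have $o$ common edges. Let $g$ be the number of independent cycles in their union. The union has $2\ell-o+1-g$ vertices, and the intersection has $g+1$ components. Each component is a subpath, specified by its two starting positions, its length and its orientation. Up to relabelling of vertices, there are therefore at most $\{2(\ell+1)^3\}^{g+1}$ such pairs. Call these the shapes.

Call a vertex special if it is an endpoint of either path or has degree different from two in the union. There are at most four leaves, so
$$
J_0:=\sum_v\{\deg(v)-2\}_+\le2g+2 .
$$
The $O(g+1)$ special vertices cut the union into $O(g+1)$ segments. Each segment consists entirely of common edges or entirely of other edges.

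Integrate over the interior vertices of each segment and apply (S4). A special vertex $v$ then contributes at most $Cn^{(1-\delta)\{\deg(v)-2\}_+/2}$, even with up to two additional factors $z_v$. Sum over labellings. With or without the endpoint factors $z_v$, the expectations of $\xi_\gamma\xi_{\gamma'}$ for one shape have total absolute value at most
$$
C^{g+1}n^{2\ell-o+1-g}(n/d)^o\rho^{2\ell-2o}n^{(1-\delta)J_0/2}\le C^{g+1}\Omega^2n^{1-g+(1-\delta)J_0/2}, \tag{S5}
$$
where we used $d\rho^2>1$.

Disjoint paths give independent terms, and all terms of $z^TSz$ have the same mean. Hence
$$
\operatorname{var}(z^TSz)\le n^2\Omega^2\sum_{g\ge0}(C\ell^3n^{-\delta})^{g+1}=o(n^2\Omega^2).
$$

In $\mathbb E\|S\|_F^2$ the two paths have the same endpoints. If $g=0$ they coincide, and these pairs contribute at most
$$
Cn^{\ell+1}(n/d)^\ell=C\Omega^2n(d\rho^2)^{-\ell}\le C\Omega^2 .
$$
If $g\ge1$, first integrate out any common initial and final segments. This costs a constant, by the bound on the row integrals of $T_2$. The remaining graph has no leaves, so (S5) holds with $J_0=2g-2$. Summing over shapes gives $\mathbb E\|S\|_F^2\le C\ell^6\Omega^2$.

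*Conclusion.* A single colour-coded estimate has Frobenius norm at most $e^{\ell+1}\sum_\gamma|\xi_\gamma|$, and $\mathbb E\sum_\gamma|\xi_\gamma|\le Cn^{\ell+1}2^\ell$. The norm is therefore at most $n^C\Omega$ with high probability. By conditional unbiasedness, polynomially many colourings give $\|\widehat S-S\|_F\le\Omega/n$ with high probability.

It follows that $z^T\widehat Sz\ge n\Omega/2$ and $\|\widehat S\|_F\le\ell^4\Omega$ with high probability. Now apply (S3) with $F=z$. $\square$

**LEMMA 2.** *Let $n^{-1/2}\le r_n=o(1/\log n)$. Suppose that, with high probability, $\|\Theta-ZB'\|\le r_n\sigma_k(ZB')$ for some possibly random $B'$, where $\sigma_k(ZB')>0$ is the $k$th singular value. Then Steps 3 and 4, applied to $\Theta$, give $\Delta(\widehat G)=O_p(r_n^2\log^2n)$ for every $d>0$.*

*Proof.* We have $X^TX/n=I+O_p(n^{-1/2})$. Wedin's perturbation bound therefore gives an orthogonal $O$ with $\|\widehat X-XO\|_F=O_p(n^{1/2}r_n)$. By (S2) and the bound $0\le K-K/(1+dK/n)\le dK^2/n$,
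$$
X^TAX/(nd)=\mathrm{diag}(\rho_r)+O_p(n^{-1/2}).
$$
Since $\|A\|\le\log n$ with high probability, $\widehat\Gamma=O^T\mathrm{diag}(\rho_r)O+O_p(r_n\log n)$. The claim follows from $\lambda_r=\rho_r/(1-\rho_r^2)$. $\square$

*Proof of Theorem 1.* The basis $(v_l)$ is independent of $E$, so $\max_{l,j}|v_l^TE_{\cdot j}|\le2\log^{1/2}(nq)$ with high probability. On this event $\widehat{\mathcal S}\subseteq\mathcal S$. By Lemma 1 and Assumption 2, there is an $l$ for which at least $2s/3$ columns satisfy
$$
|v_l^TZB_{\cdot j}|\ge\beta n^{1/2}/\log^5n>4\log^{1/2}(nq).
$$
All these columns are selected, which proves (i).

For each unit vector $u$, at least $s/3$ selected columns satisfy $|u^TB_{\cdot j}|\ge\beta$. With high probability, therefore,
$$
\sigma_k(ZB_{\cdot\widehat{\mathcal S}})\ge c(ns)^{1/2}\beta,\qquad\|E_{\cdot\widehat{\mathcal S}}\|\le\|E_{\cdot\mathcal S}\|\le C(n^{1/2}+s^{1/2}).
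$$
Lemma 2 gives (ii). $\square$

### C. *Proof of Theorem 2*

#### C.1. *Adding one edge*

Fix a coordinate $r$ and write $\rho=\rho_r$. For a positive semidefinite $\Sigma$, let $u_i$ be its $i$th column and put $a_i=\Sigma_{ii}-1$. For an ordered pair $(i,j)$, possibly with $i=j$, define
$$
D=(1-\rho\Sigma_{ij})^2-\rho^2a_ia_j,\qquad M=\frac{\rho}{D}\begin{pmatrix}\rho a_j&1-\rho\Sigma_{ij}\\1-\rho\Sigma_{ij}&\rho a_i\end{pmatrix},\qquad H=(u_i,u_j)M(u_i,u_j)^T .
$$

**LEMMA 3.** *If $D>0$, then $\Sigma+H$ is positive semidefinite and, as measures,*
$$
K_r(z_i,z_j)\,N(0,\Sigma)(dz)=D^{-1/2}N(0,\Sigma+H)(dz).
$$

*Proof.* Let $R$ be the $2\times2$ correlation matrix with off-diagonal entry $\rho$, and let $\Pi=R^{-1}-I$. For $y=(z_i,z_j)^T$,
$$
K_r(z_i,z_j)=(\det R)^{-1/2}\exp(-y^T\Pi y/2).
$$
Write $z=\Sigma^{1/2}w$ with $w$ standard normal, and let $F$ consist of columns $i$ and $j$ of $\Sigma^{1/2}$. After multiplication by $K_r$, the precision matrix of $w$ is $I+F\Pi F^T$.

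Since $\Pi$ has one negative eigenvalue, this matrix has at most one eigenvalue below one. It is therefore positive definite if its determinant is positive. Direct calculation gives
$$
R(I+\Pi F^TF)=\begin{pmatrix}1-\rho\Sigma_{ij}&-\rho a_j\\-\rho a_i&1-\rho\Sigma_{ij}\end{pmatrix},
$$
so that determinant is $D/\det R$. This yields the normalizing constant. The covariance follows from Woodbury's identity, because $-(I+\Pi F^TF)^{-1}\Pi=M$. $\square$

**LEMMA 4.** *Let $\Sigma$ and $\Sigma+H$ be positive semidefinite, let $l\ge4$ be even, and put $h=l/2-1$. Then*
$$
\operatorname{tr}(\Sigma+H)^l\le\operatorname{tr}\Sigma^l+l\operatorname{tr}(\Sigma^{l-1}H)+C_l\big(\|\Sigma^hH\|_F^2+\|H\|_F^l\big).
$$

*Proof.* For $0\le t\le1$, the second derivative of $\operatorname{tr}(\Sigma+tH)^l$ is at most $l(l-1)\|(\Sigma+tH)^hH\|_F^2$. To see this, diagonalize $\Sigma+tH$ and use the weighted arithmetic–geometric mean inequality.

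Put $N_b=\|\Sigma^bH\|_F$ and $y=\max(N_0,N_h^{1/(h+1)})$. Hölder's inequality gives $N_b\le N_0^{1-b/h}N_h^{b/h}\le y^{b+1}$ for $0\le b\le h$.

Expanding $(\Sigma+tH)^hH$ gives $2^h$ terms with coefficients in $[0,1]$. Each is a product of factors $\Sigma^bH$ whose values of $b+1$ sum to $h+1$. The Frobenius norm is thus at most $2^hy^{h+1}$, and Taylor's theorem completes the proof. $\square$

#### C.2. *The covariance process*

Fix $d'\in(d,d_*)$ and an even $p\ge4$ with $2/p\le\min(\epsilon,\delta/20)$. Put
$$
T=\lfloor nd'/2\rfloor,\qquad\Lambda=n^{2/p},\qquad\omega=(\log\log n)^{1/2}.
$$
For a positive semidefinite $\Sigma$, write $m_l=n^{-1}\operatorname{tr}\Sigma^l$, $V=\sum_ia_i^2$ and $a_+=\sum_ia_i$.

A state is a $k$-tuple of such matrices, one for each coordinate. Call it *regular* if each matrix satisfies
$$
m_2\le\frac2{1-d'\rho_1^2},\qquad m_4\le\omega,\qquad m_p\le n,\qquad V\le\log n,\qquad|a_+|\le n^{1/4}. \tag{S6}
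$$
Regularity implies $\|\Sigma\|\le\Lambda$. Call a pair $(i,j)$ *admissible* for a state if $D\ge(1-\rho_1)^2/2$ and $|\Sigma_{ij}|\le2$ in every coordinate.

Start every matrix at $J=I-1_n1_n^T/n$, and set $L_0=1$. This state is regular for large $n$. Process a sequence of ordered pairs $e_1,e_2,\dots$ as follows.

- If $e_t$ is admissible, replace each $\Sigma$ by $\Sigma+H$ and set $L_t=L_{t-1}\prod_rD_r^{-1/2}$, where $D_r$ is the value of $D$ in coordinate $r$.
- Otherwise take $M=H=0$ and set $L_t=0$.

The identity $\Sigma1_n=0$ is preserved. Let $\vartheta$ be the first time at which the state is not regular. Under the law $\mathbb Q$, let the pairs be independent and uniform on $\{1,\dots,n\}^2$.

**LEMMA 5.** *A regular state has at most $C\Lambda^2\log n$ inadmissible pairs. Moreover,*
$$
\mathbb Q(\vartheta\le T)\to0,\qquad\max_{t\le T}\mathbb E_{\mathbb Q}L_{t\wedge\vartheta}^2\le C .
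$$

*Proof.* Fix a regular state reached by the process, and fix a coordinate. Let $\mathbb E_*$ denote the average over the next pair $(i,j)$. All bounds below are uniform over such states.

*Step 1: inadmissible pairs.* Put $\eta_0=(1-\rho_1)/4$. If $|a_i|,|a_j|\le\eta_0$, then $|\Sigma_{ij}|\le1+\eta_0$ and $D\ge9\eta_0^2-\eta_0^2=(1-\rho_1)^2/2$. If $|\Sigma_{ij}|\le1/8$ and $|a_ia_j|\le1/4$, then $D\ge1/2$.

A pair that fails in this coordinate therefore either has $|a_ia_j|>1/4$, or has $|\Sigma_{ij}|>1/8$ and an endpoint with $|a_i|>\eta_0$. There are at most $16V^2+128V\Lambda^2/\eta_0^2$ such pairs. Summing over coordinates proves the first claim.

*Step 2: first-order terms.* Let $\zeta=|\Sigma_{ij}|+|a_ia_j|+1\{(i,j)\text{ is inadmissible}\}$. Since $\mathbb E_*\Sigma_{ij}^2=m_2/n$ and $\mathbb E_*a_i^2=V/n$, Step 1 gives $\mathbb E_*\zeta^2\le C/n$. For every pair,
$$
|M_{12}|\le C,\quad|M_{12}-\rho|\le C\zeta,\quad|M_{11}|\le C|a_j|,\quad|M_{11}-\rho^2a_j|\le C|a_j|\zeta, \tag{S7}
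$$
with the corresponding bounds for $M_{22}$.

For symmetric $G$ put $F=\Sigma G\Sigma$, so that
$$
\operatorname{tr}(GH)=M_{11}F_{ii}+M_{22}F_{jj}+2M_{12}F_{ij}.
$$
Because $\Sigma1_n=0$, we have $\mathbb E_*F_{ij}=0$. Independence of $i$ and $j$ and the Cauchy–Schwarz inequality now give
$$
|\mathbb E_*\operatorname{tr}(GH)|\le Cn^{-3/2}\Big(V^{1/2}\sum_i|F_{ii}|+\|F\|_F\Big). \tag{S8}
$$

*Step 3: the bounds on $m_4$ and $m_p$.* Let $l\in\{4,p\}$ and $h=l/2-1$. We bound the terms in Lemma 4.

With $G=\Sigma^{l-1}$, both $\sum_i|F_{ii}|$ and $\|F\|_F$ are at most $n\Lambda m_l$. Thus (S8) gives $\mathbb E_*\operatorname{tr}(\Sigma^{l-1}H)=o(m_l)$.

Since $\|\Sigma^hu_i\|^2=(\Sigma^l)_{ii}$ and $\|u_i\|^2=(\Sigma^2)_{ii}$, (S7) gives
$$
\mathbb E_*\|\Sigma^hH\|_F^2\le Cm_l(m_2+\Lambda^2V/n)\le Cm_l .
$$

For the last term,
$$
\mathbb E_*\|H\|_F^l\le C\big(\mathbb E_*\|u_i\|^l\big)^2+C\,\mathbb E_*|a_j|^l\,\mathbb E_*\|u_i\|^{2l}. \tag{S9}
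$$
Hölder's inequality for the spectral measure of $\Sigma$ at $i$ gives $\|u_i\|^{2b}\le\Sigma_{ii}^{b-1}(\Sigma^{b+1})_{ii}$ for $b\ge1$. The second summand of (S9) is therefore at most
$$
Cn^{-1}V^{l/2}(1+V^{1/2})^{l-1}\Lambda m_l=o(m_l).
$$
In $\mathbb E_*\|u_i\|^l$, the nodes with $\Sigma_{ii}\le2$ contribute at most $Cm_{l/2+1}\le C(m_2m_l)^{1/2}$. There are at most $V$ other nodes, and each satisfies
$$
\|u_i\|^l\le(\Sigma_{ii}\|\Sigma\|)^{l/2}\le(1+V^{1/2})^{l/2}(nm_l)^{1/2}.
$$
Together they contribute $o(m_l^{1/2})$. Hence (S9) is at most $Cm_l$.

Writing a prime for the value after one step, we obtain $\mathbb E_*m_l'\le(1+C/n)m_l$. The expectation of $m_l$ at time $T\wedge\vartheta$ is therefore bounded. By Markov's inequality, the second and third conditions in (S6) hold at that time with high probability.

*Step 4: the bound on $m_2$.* Put $H_0=\rho(u_iu_j^T+u_ju_i^T)$. Then
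$$
\mathbb E_*\|H_0\|_F^2=2\rho^2(m_2^2+m_4/n),\qquad\mathbb E_*\|H-H_0\|_F^2\le C\Lambda^4(V+1)/n .
$$
Also $\mathbb E_*\operatorname{tr}(\Sigma H)=o(1)$ by (S8). Consequently
$$
\mathbb E_*(m_2'-m_2)=\{2\rho^2m_2^2+o(1)\}/n,\qquad|m_2'-m_2|\le C\Lambda^4(\log n)/n .
$$
The martingale part of the stopped process has variance $O(\Lambda^8n^{-1}\log^2n)=o(1)$. By Doob's inequality there is a deterministic $y_0=1+o(1)$ such that, with high probability,
$$
m_2(t)\le y_0+\frac{2\rho^2}n\sum_{t'<t}m_2(t')^2\qquad(t\le T\wedge\vartheta).
$$
The increasing function $y(t)=(y_0^{-1}-2\rho^2t/n)^{-1}$ solves the corresponding integral equation. Induction gives
$$
m_2(t)\le y(t)\le(1-d'\rho_1^2)^{-1}+o(1).
$$
So the first condition in (S6) holds at time $T\wedge\vartheta$ with high probability. This is the step that requires $d<d_*$.

*Step 5: the diagonal.* We have $V'-V=2\operatorname{tr}(GH)+\sum_bH_{bb}^2$, with $G=\mathrm{diag}(a_1,\dots,a_n)$. For this $G$,
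$$
\sum_i|F_{ii}|\le\sum_b|a_b|(\Sigma^2)_{bb}\le(Vnm_4)^{1/2},\qquad\|F\|_F\le\Lambda^2V^{1/2}.
$$
By (S7), $H_{bb}^2\le C(a_j^2\Sigma_{bi}^4+a_i^2\Sigma_{bj}^4+\Sigma_{bi}^2\Sigma_{bj}^2)$, so $\mathbb E_*\sum_bH_{bb}^2\le Cm_4(V+1)/n$. Combining this with (S8),
$$
\mathbb E_*(V'+1)\le(1+C\omega/n)(V+1).
$$
The expectation of $V$ at time $T\wedge\vartheta$ is thus at most $2e^{C\omega}=o(\log n)$.

Next, $a_+'-a_+=\operatorname{tr}H$. Taking $F=\Sigma^2$ and using all the bounds in (S7),
$$
\mathbb E_*\operatorname{tr}H=2\rho^2m_2a_+/n+O(\Lambda^2n^{-1}\log^{1/2}n),\qquad\mathbb E_*(\operatorname{tr}H)^2\le Cm_4(V+1)/n .
$$
Hence $\mathbb E_*(a_+')^2\le(1+C/n)a_+^2+C\Lambda^5/n$. The expectation of $a_+^2$ at time $T\wedge\vartheta$ is $O(\Lambda^5)=o(n^{1/2})$.

Markov's inequality gives the last two conditions in (S6). The state at time $T\wedge\vartheta$ is therefore regular with high probability, which means that $\mathbb Q(\vartheta\le T)\to0$.

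*Step 6: the normalizing constants.* By Taylor's theorem, on admissible pairs,
$$
\prod_rD_r^{-1}\le1-\sum_r(D_r-1)+C\sum_r(D_r-1)^2 .
$$
If $C\ge k$, the right side is nonnegative on all pairs. Since $\mathbb E_*\Sigma_{ij}=0$,
$$
\mathbb E_*(D-1)=\rho^2(m_2/n-a_+^2/n^2)=O(n^{-1}).
$$
Pairs with $|\Sigma_{ij}|>2$ are inadmissible, so Step 1 gives $\mathbb E_*\Sigma_{ij}^4\le4m_2/n+C\Lambda^6n^{-2}\log n$. It follows that
$$
\mathbb E_*(D-1)^2\le C\,\mathbb E_*(\Sigma_{ij}^2+\Sigma_{ij}^4+a_i^2a_j^2)=O(n^{-1}).
$$
Thus $\mathbb E_*(L')^2\le(1+C/n)L^2$, which proves the last claim. $\square$

#### C.3. *Comparison with the latent space model*

The procedure draws $m\sim\mathrm{Poisson}(nd/2)$ and independent uniform pairs $e_1,\dots,e_m$. It forms $\widetilde A$ from these pairs, discarding orientations, loops and repetitions. Let $\mathcal G$ be the event that $m\le T$, $m<\vartheta$ and all $m$ pairs are admissible.

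On $\mathcal G$, the procedure outputs the matrices at time $m$, each increased by $1_n1_n^T/n$. Otherwise it outputs identity matrices. If $m>T$ it may stop at once and return the empty graph. Property (i) is immediate.

Extend $\mathbb Q$ to include $m$ and $\widetilde X$. For an $n\times k$ matrix $x$ and a pair $e=(i,j)$, write
$$
K(x_e)=K(x_i,x_j),\qquad\bar K(x)=n^{-2}\sum_{i,j}K(x_i,x_j).
$$
Positive semidefiniteness of $K-1$ gives $\bar K\ge1$.

Define an intermediate law $\mathbb P^\circ$ as follows. Draw $X$ with standard normal entries, put $X^\circ=JX$, and draw $m\sim\mathrm{Poisson}(nd/2)$ independently. Then draw pairs $e_1,e_2,\dots$ independently, with probabilities $K(X_e^\circ)/\{n^2\bar K(X^\circ)\}$.

*From the model to $\mathbb P^\circ$.* Under the model law $\mathbb P$, order and orient the $m$ edges of $A$ at random. On the support of $\mathbb P$, the log likelihood ratio of $(X,m,e_1,\dots,e_m)$ is
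$$
\log\frac{d\mathbb P}{d\mathbb P^\circ}=\sum_{t\le m}\log\frac{K(X_{e_t})}{K(X^\circ_{e_t})}+m\log\bar K(X^\circ)+\left[\frac{nd}2-\sum_{i<j}\log\Big\{1+\frac dnK(X_i,X_j)\Big\}\right]. \tag{S10}
$$
We show that each term is bounded above in $\mathbb P$-probability. Note that $m=O_p(n)$.

If $\bar X_r$ is the mean of column $r$, the first term equals
$$
\sum_r\frac{\rho_r}{1+\rho_r}\Big\{\bar X_r\sum_{i<j}A_{ij}(X_{ir}+X_{jr})-m\bar X_r^2\Big\}.
$$
The inner sum has mean zero by symmetry, and is $O_p(n^{1/2})$ by (S2). Since $\bar X_r=O_p(n^{-1/2})$, the first term is $O_p(1)$.

For $i\ne j$, Lemma 3 with $\Sigma=J$ gives $\mathbb EK(X_i^\circ,X_j^\circ)=\prod_r(1+2\rho_r/n)^{-1/2}\le1$. For $i=j$ the expectation is bounded, by (S1). Thus the nonnegative variable $\bar K(X^\circ)-1$ has mean $O(n^{-1})$, and the second term is $O_p(1)$.

Finally, use $\log(1+y)\ge y-y^2/2$ and $\bar K(X)\ge1$. The third term is at most
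$$
\frac d{2n}\sum_iK(X_i,X_i)+\frac{d^2}{2n^2}\sum_{i<j}K(X_i,X_j)^2=O_p(1).
$$
Consequently, for every $\eta>0$ there is a constant $C_\eta$ such that
$$
\mathbb E_{\mathbb P}f\le\eta/2+C_\eta\,\mathbb E_{\mathbb P^\circ}f\qquad(0\le f\le1). \tag{S11}
$$

*From $\mathbb P^\circ$ to $\mathbb Q$.* Suppose that $e_1,\dots,e_t$ are admissible, and let $\Sigma_r^{(t)}$ denote the resulting matrices. Lemma 3 and $\bar K\ge1$ give
$$
\mathbb P^\circ(e_1,\dots,e_t,\,X^\circ\in dx)\le n^{-2t}L_t\bigotimes_rN(0,\Sigma_r^{(t)})(dx). \tag{S12}
$$
By (S12) and Lemma 5, the $\mathbb P^\circ$-probability that $\vartheta\le T$ and all pairs up to time $\vartheta$ are admissible is at most
$$
\mathbb E_{\mathbb Q}(L_\vartheta;\vartheta\le T)\le C\,\mathbb Q(\vartheta\le T)^{1/2}=o(1).
$$

With high probability every row of $X^\circ$ lies in $\mathcal X$. By (S1), each pair then has conditional probability at most $Cn^{-1-\delta}$. The $\mathbb P^\circ$-probability of an inadmissible pair by time $T\wedge\vartheta$ is therefore at most
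$$
o(1)+CT\Lambda^2n^{-1-\delta}\log n=o(1).
$$
Also $m\le T$ with high probability. Hence $\mathbb P^\circ(\mathcal G)\to1$.

Under $\mathbb P^\circ$, the columns of $X-X^\circ$ are independent $N(0,1_n1_n^T/n)$ vectors, independent of $X^\circ$, $m$ and the pairs. Applying (S12) on $\mathcal G$ gives
$$
\mathbb E_{\mathbb P^\circ}f\le o(1)+\mathbb E_{\mathbb Q}(L_m1_{\mathcal G}f)\le o(1)+C(\mathbb E_{\mathbb Q}f)^{1/2},
$$
uniformly over $0\le f\le1$. Together with (S11), this proves property (ii). $\square$

### D. *Proofs of Corollary 1 and Theorem 3*

*Proof of Corollary 1.* Generate $\widetilde A$ and the common matrix $\Sigma$ from Theorem 2. Multiply the observed matrix $Z(n^\epsilon B)+E$ on the left by $n^{-\epsilon}\Sigma^{1/2}$. Add independent $N(0,I-n^{-2\epsilon}\Sigma)$ noise to each column. The result is $\lambda_1^{1/2}\widetilde XB$ plus independent standard Gaussian noise.

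Run the given procedure on this matrix and $\widetilde A$. Apply Theorem 2 with $f$ equal to its conditional success probability given the graph and the positions. $\square$

*Proof of Theorem 3.* Suppose that one of the two conclusions fails. After decreasing $\eta$, we may assume that $\eta\le2/3$ and that the corresponding probability is at least $\eta$ for every $B\in\mathcal B$, along a subsequence. We construct a test that contradicts Assumption 3. Steps 1 and 2 use the Gaussianization and rotation devices of Ma & Wu (2015) and Brennan et al. (2018).

Put
$$
\epsilon=(4\tau-1)/8,\quad R=\lceil\log n\rceil,\quad N=(Rk+1)n,\quad\kappa=\lfloor n^{1/2-\epsilon}\rfloor,\quad\kappa_0=\frac{\kappa}{2(Rk+1)} .
$$
Divide the $N\times q$ input into blocks of $n$ rows. Reserve one block, and assign $k$ of the others to each of $R$ rounds.

Under the alternative, let $\mathcal S$ be the set of planted columns. With high probability every block contains between $\kappa_0$ and $4\kappa_0$ planted rows. Condition on planted sets with this property. The rounds are then independent. We describe one round.

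*Step 1: Gaussian entries.* Let $\varphi$ be the standard normal density and $\theta=1/\log n$. Let $g_1$ be the $N(\theta,1)$ density conditioned on $\{x:\varphi(x-\theta)\le3\varphi(x)/2\}$. The excluded set has probability at most $\exp(-c\log^2n)$. For large $n$, $g_0=2\varphi-g_1$ is therefore a density. Both densities can be sampled by rejection from $\varphi$.

Replace each bit $b$ by an independent draw from $g_b$. A fair bit becomes exactly standard normal. Up to a total variation error that is $o(1)$ over all rounds, block $r$ becomes
$$
Y^{(r)}=\theta\,1_{I_r}1_{\mathcal S}^T+E^{(r)},
$$
where $I_r$ is its set of planted rows and $E^{(r)}$ is standard Gaussian noise.

*Step 2: Gaussian factors.* Draw independent Haar orthogonal matrices $O_r$ and independent chi variables $\chi_r$ with $n$ degrees of freedom. Then $w_r=\chi_rO_r1_{I_r}/|I_r|^{1/2}$ are independent $N(0,I_n)$ vectors. Abandon the round if some $\chi_r>2n^{1/2}$, an event of exponentially small probability.

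*Step 3: the network.* Draw $(\widetilde A,\Sigma_1,\dots,\Sigma_k)$ from Theorem 2. Draw diagonal $q\times q$ matrices $U_r$ with independent diagonal entries uniform on $[-1,1]$. Set
$$
\bar Y=\frac{6k^{1/2}\beta}{\theta\kappa_0^{1/2}}\sum_{r=1}^k\lambda_r^{1/2}\chi_r\Sigma_r^{1/2}O_rY^{(r)}U_r .
$$
Its signal part is $\widetilde ZB$, where
$$
\widetilde Z_{\cdot r}=\lambda_r^{1/2}\Sigma_r^{1/2}w_r,\qquad B_{rj}=6k^{1/2}\beta\,(|I_r|/\kappa_0)^{1/2}(U_r)_{jj}\,1(j\in\mathcal S).
$$
The matrix $B$ is independent of $(\widetilde A,\widetilde Z)$. By Section A, it belongs to $\mathcal B$ with high probability.

Given the auxiliary draws, the noise part of $\bar Y$ is Gaussian with a known covariance. Its operator norm is at most
$$
C\beta^2n^{1+\epsilon}/(\theta^2\kappa_0)\le Cn^{1/2+2\epsilon-2\tau}\log^3n=o(1).
$$
Add Gaussian noise to raise this covariance to $I/2$. Then add and subtract one matrix of independent $N(0,1/2)$ entries. This produces
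$$
Y=\widetilde ZB+E,\qquad Y'=\widetilde ZB+E',
$$
where $E$ and $E'$ are standard Gaussian matrices, independent of each other and of $(\widetilde A,\widetilde Z,B)$.

*Step 4: a candidate set.* If the assumed procedure selects variables, apply it to $(\widetilde A,Y)$. For each $B\in\mathcal B$, apply Theorem 2 to its conditional success probability given the graph and positions. With probability bounded away from zero, the output satisfies
$$
|\widehat{\mathcal S}|\le s,\qquad|\widehat{\mathcal S}\cap\mathcal S|\ge\eta s. \tag{S13}
$$

If the assumed procedure estimates $ZZ^T$, we may take $\widehat G$ to be symmetric. The inequality $\Delta(\widehat G)\le1-\eta$ implies that $\widehat G\neq0$ and
$$
2\langle\widehat G,ZZ^T\rangle\ge\|\widehat G\|_F^2+\eta\|ZZ^T\|_F^2\ge2\eta^{1/2}\|\widehat G\|_F\|ZZ^T\|_F .
$$
By (S3), an eigenbasis $(v_l)$ of $\widehat G$ then satisfies $\max_l\|Z^Tv_l\|\ge(\eta/k)^{1/2}\|Z\|_F$. Under model (1), this maximum is thus at least $cn^{1/2}$ with probability at least $\eta/2$. By Theorem 2, the same event has probability bounded away from zero for the simulated data $(\widetilde A,Y)$.

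Apply Step 2 of Algorithm 1 to this basis and $Y'$. The basis is independent of $E'$ and $\tau<1/2$, so the proof of Theorem 1(i) applies. Again (S13) holds with probability bounded away from zero.

*Step 5: verification.* Discard candidate sets with more than $s$ elements. Reject the null hypothesis if some row of the reserved binary block has more than $|\widehat{\mathcal S}|/2+s^{1/2}\log n$ ones in the columns of some candidate $\widehat{\mathcal S}$.

Under the null hypothesis, the reserved block is independent of the candidates. By Hoeffding's inequality, the test rejects with probability at most $Rn\exp(-2\log^2n)=o(1)$.

Under the alternative, at least one of the $R$ independent rounds achieves (S13) with high probability. A planted row of the reserved block then has at least $|\widehat{\mathcal S}|/2+\eta s/2-s^{1/2}\log n$ ones in those columns with high probability, and the test rejects.

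The test takes polynomial time, and both error probabilities vanish along the subsequence. Since $\kappa\le N^{1/2-\epsilon}$ and $\nu<\mu/2$, this contradicts Assumption 3. $\square$

### E. *Proof of Proposition 1*

(i) Following Johnstone & Lu (2009), select the columns with $\|Y_{\cdot j}\|^2>n+n^{1/2}\log n$. With high probability, every column with $\|B_{\cdot j}\|\ge\beta$ has $\|ZB_{\cdot j}\|^2\ge cn^{1-2\tau}$, which exceeds $n^{1/2}$ by a power of $n$. Gaussian and chi-squared tail bounds show that, with high probability, all these columns and no null columns are selected. Conclude as in the proof of Theorem 1(ii).

(ii) Let $\Theta$ minimize $\|Y-\Theta\|_F$ over matrices of rank at most $k$ with at most $s$ nonzero columns. Then $\|\Theta-ZB\|_F^2\le2\langle E,\Theta-ZB\rangle$. Gaussian concentration and a union bound give, with high probability,
$$
\|\Theta-ZB\|_F\le2(2k)^{1/2}\max_{|\mathcal S'|\le2s}\|E_{\cdot\mathcal S'}\|\le C(n+s\log q)^{1/2}.
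$$
Since $\sigma_k(ZB)\ge c(ns)^{1/2}\beta$ with high probability, Lemma 2 applies.

(iii) Draw $\mathcal S$ uniformly among sets of size $s$, and draw its columns as in Section A. Let $(B',\mathcal S')$ be an independent copy. Given $Z$ with $\|Z\|^2\le Cn$, the chi-squared divergence of the law of $Y$ from pure noise is
$$
\mathbb E\exp\langle ZB,ZB'\rangle-1\le\mathbb E\exp(Cn\beta^2|\mathcal S\cap\mathcal S'|)-1\le\exp(Cs^2/q)-1\to0 .
$$
Here we used $n\beta^2\le1$ and the domination of the hypergeometric moment generating function by the binomial one. A consistent estimator would therefore yield one based on $A$ alone.

Given their positions, one specified node is isolated with probability tending to $e^{-d}$, and two with probability tending to $e^{-2d}$. So a fraction $e^{-d}+o_p(1)$ of the nodes are isolated, and their positions asymptotically have mean zero and covariance $\mathrm{diag}(\lambda_r)$.

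Obtain $Z'$ by randomly permuting these positions among the isolated nodes. Then $(A,Z')$ has the same law as $(A,Z)$, while $Z^TZ'/n\to(1-e^{-d})\mathrm{diag}(\lambda_r)$ in probability. Hence
$$
\|ZZ^T-Z'Z'^T\|_F^2\big/\|ZZ^T\|_F^2\to2\{1-(1-e^{-d})^2\}>0 .
$$
No estimator based on $A$ can be consistent for both matrices. $\square$
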